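\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\bf E}}
\newcommand{\Prob}{\operatorname{\bf P}}
\newcommand{\word}{\mathsf{w}}

\begin{document}
\title{Generalized Pig games with binary data\\ are EXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crocce and Mordecki solve the Pig game with an arbitrary die in a number of steps polynomial in the target score. We show that no algorithm is polynomial in the length of the rules. When the target, the faces of the die and their probabilities are given in binary, it is EXPTIME-complete to compare the value of the game with a given rational number. It is also EXPTIME-complete to decide whether to hold after the first roll. The proof constructs a heavily loaded die with which optimal play simulates an interactive proof of exponential length.
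\end{abstract}

\section{Introduction}\label{section:intro}

In the dice game Pig, two players race to 100 points. The player who has the die rolls it repeatedly and adds up the results. After any roll he may \emph{hold}, which banks the sum and passes the die. If a one appears first, the sum is lost and the die passes anyway. Banked points are never lost.

Crocce and Mordecki \cite{cm} introduced the \emph{generalized Pig game} (GPG). Its target is any integer $N$, and its die shows the face $d\geq0$ with probability $p_d$, where $0$ is the losing face. A GPG is thus specified by one integer and one probability distribution.

The single turn was solved by Roters \cite{roters}: with the ordinary die, holding at 20 maximizes the expected score. Haigh and Roters \cite{hr} treated the solitaire race, and Neller and Presser \cite{np} computed optimal play for two players by value iteration. The backward algorithm of \cite{cm} solves a GPG exactly, in a number of steps polynomial in $N$. Its authors present this as a positive answer, for one class of games, to the question of polynomial algorithms for Condon's simple stochastic games \cite{condon}.

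However, it takes only about $\log N$ digits to write $N$ or a face of the die. A player does not need the table of all values, but only his next decision. We ask whether this decision can be found in time polynomial in the length of the rules. We know of no previous lower bound for Pig games.

Several other problems with binary counters are EXPTIME-complete. The closest are countdown games (Jurdzi\'nski et al.\ \cite{jsl}), the cost problem for Markov decision processes (Haase and Kiefer \cite{hk}), and Markov decision processes with a binary horizon (Balaji et al.\ \cite{bknps}). In each of them the input contains a graph of control states, in which a program can be written. Hardness is also known for robot games on the line (Arul and Reichert \cite{ar}), where the players choose the increments and a point must be hit exactly, and for subtraction games with several heaps (Gurvich and Vyalyi \cite{gv}). Among dice games, Witter \cite{witter} proved hardness results for backgammon, using the board. Pig offers none of these resources. It has no graph or board, all rolls have the same distribution, overshooting the target wins, and neither player can change the score of the other.

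We prove that the GPG, with the die as part of the input, is nevertheless EXPTIME-complete. This holds for the value at the initial position and for the first decision of the game. The answer to our question is therefore negative, with no unproved hypothesis. Moreover, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, optimal strategies cannot always be described by circuits of polynomial size. Our dice are heavily loaded, and the results say nothing about a fixed die such as the ordinary one.

Two tools are borrowed. One is the interactive proof with small memory of Goldwasser, Kalai and Rothblum \cite{gkr}, based on the sum-check protocol of Lund et al.\ \cite{lfkn}. The other is the coding of constraints in the digits of a subset sum, which goes back to Karp \cite{karp}; counting sums on one side of a threshold also underlies the PP-hardness result in \cite{hk}. What is new is the way in which the choice between rolling and holding carries out the computation.

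Section \ref{section:model} states the decision problems and introduces an auxiliary equation. Section \ref{section:main} contains the theorem and its proof. Section \ref{section:examples} illustrates two steps of the construction, and section \ref{section:conclusion} concludes.

\section{The mathematical model}\label{section:model}

\subsection{Instances}

An \emph{instance} consists of the target $N$ and the list of pairs $(d,p_d)$ with $d\geq1$ and $p_d>0$. We require $p_0=1-\sum_{d\geq 1}p_d\in(0,1)$. Integers are written in binary, and rational numbers as quotients of integers.

\subsection{States and Bellman equations}

We use the notation of \cite{cm}. In state $(a,b,\tau)$ the player with the die needs $a$ points, his opponent needs $b$ points, and the turn score is $\tau$. His probability of winning under optimal play is $v(a,b,\tau)$, and $v(a,b)=v(a,b,0)$. The game ends almost surely under any strategies, and optimal pure stationary strategies exist. With
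$$
v_{roll}(a,b,\tau)=p_0\bigl(1-v(b,a)\bigr)+\sum_{d\geq1}p_d\,v(a,b,\tau+d),
$$
the values satisfy (see \cite[Section 2]{cm})
\begin{equation}\label{eq:bellman}
v(a,b,\tau)=
\begin{cases}
v_{roll}(a,b,0),&\tau=0,\\
\max\{1-v(b,a-\tau),\,v_{roll}(a,b,\tau)\},&0<\tau<a,\\
1,&\tau\geq a.
\end{cases}
\end{equation}

\subsection{Decision problems}

\begin{description}
\item[\normalfont\textsc{Value}.] Given an instance and a rational $\alpha$, is $v(N,N)\geq\alpha$?
\item[\normalfont\textsc{Hold}.] Given an instance and one of its faces $0<d<N$, is it optimal to hold when the first roll of the game shows $d$? That is, does $1-v(N,N-d)\geq v_{roll}(N,N,d)$ hold?
\end{description}

\subsection{The toll equation}

Throughout, $\zeta$ is an exponential time of mean one, independent of everything else, and $\mathbb N=\{0,1,\dots\}$. Consider a walker on $\mathbb N$ who is offered a step of length $d_i$ at rate $\pi_i$, for $i=0,\dots,4$. He may decline the step, or take it and pay a toll $\kappa$. At time $\zeta$ he receives $f(x)$, where $x$ is his position. The Bellman equation of this problem is
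\begin{equation}\label{eq:toll}
u(x)=f(x)+\sum_{i=0}^4\pi_i\bigl(u(x+d_i)-u(x)-\kappa\bigr)^+,\qquad x\in\mathbb N.
\end{equation}
We call it the \emph{toll equation}. To compare exact and approximate solutions of equations of this type we use the following form of the maximum principle.

\begin{lemma}\label{lemma:comparison}
Let $S$ be a countable set. For $j$ in a finite set, let $J_j\colon S\to S$, let $w_j>0$, and let $g_j\colon\mathbb R\to\mathbb R$ be non-decreasing and $1$-Lipschitz. Put
$$
\mathcal Tu(x)=u(x)-\sum_jw_j\,g_j\bigl(u(J_jx)-u(x)\bigr).
$$
\begin{enumerate}
\item[\rm(a)] For bounded $f$, the equation $\mathcal Tu=f$ has a unique bounded solution.
\item[\rm(b)] For bounded $u,\tilde u$ and $x\in S$ we have
$$
u(x)-\tilde u(x)=\E\bigl[(\mathcal Tu-\mathcal T\tilde u)(X)\bigr].
$$
Here $X$ is obtained from $x$ by performing some of the jumps $J_j$ that independent Poisson clocks of rates $w_j$ signal before time $\zeta$.
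\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\sum_jw_j$. The quantity $u(x)+g_j(u(J_jx)-u(x))$ is non-decreasing in $u(x)$ and in $u(J_jx)$, and it increases by $c$ when both do. Hence $u\mapsto u+(f-\mathcal Tu)/(1+w)$ is a contraction of ratio $w/(1+w)$ in the supremum norm. This gives (a).

For (b), let $e=u-\tilde u$. By the hypothesis on $g_j$, there are $c_j(x)\in[0,1]$ with
$$
e(x)=(\mathcal Tu-\mathcal T\tilde u)(x)+\sum_jw_jc_j(x)\bigl(e(J_jx)-e(x)\bigr).
$$
This linear equation has a unique bounded solution, again by contraction. Consider the chain that, when at $x$, accepts a signal of clock $j$ with probability $c_j(x)$, and let $X$ be its position at time $\zeta$. Conditioning on the first event shows that the expectation in (b) solves the same equation.
\end{proof}

\section{Main results}\label{section:main}

\begin{theorem}\label{theorem:main}
For generalized Pig games whose target and die are given in binary, the problems \textsc{Value} and \textsc{Hold} are EXPTIME-complete under polynomial time many-one reductions. They remain so under the promise that the two numbers being compared differ by at least a rational $\gamma>0$ given in binary in the input.
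\end{theorem}

\begin{corollary}\label{corollary}
\begin{enumerate}
\item[\rm(a)] There is $c>0$ such that no deterministic algorithm solves \textsc{Value} or \textsc{Hold} in time $O(2^{n^c})$ on inputs of length $n$.
\item[\rm(b)] Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, there is no polynomial $P$ such that every instance of length $n$ has an optimal pure stationary strategy computed by a Boolean circuit of size at most $P(n)$.
\end{enumerate}
\end{corollary}

The reduction rests on three observations.
\begin{itemize}
\item Suppose that $p_0$ is very close to one and that one face equals $N$. Rolling again then almost certainly discards the turn score, but it buys one more chance of winning at once. Holding gives up that chance, which acts as a fixed toll.
\item Suppose that, in the toll equation, the offer $d_i$ is much more frequent than $d_{i+1}$. A walker who is nearly indifferent about $d_i$ can take it or wait for $d_{i+1}$, and so he computes a maximum. Two offers of equal rate, both accepted, compute an average. The reward $f$ selects the operation.
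\item Further faces, which are very rare, produce the reward. The number of ways of reaching $N$ from a score $x$ with $k$ of them can be prescribed by a circuit.
\end{itemize}

\subsection{Outline of the reduction}

Fix an EXPTIME-complete language $\mathcal L$, and let $\word$ be a word of length $\ell$. Put $\epsilon=1$ if $\word\in\mathcal L$ and $\epsilon=-1$ otherwise. ``Polynomial'' means polynomial in $\ell$, and ``exponential'' means at most $2^{P(\ell)}$ for a polynomial $P$. We may assume that $\ell$ is large, since the finitely many short words can be replaced by fixed long words with the same answer. Algorithm \ref{algo} lists the steps, in the order in which the parameters are chosen.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State From $\word$, build a solitaire played by rows (Proposition \ref{prop:rows}).
\State Build a toll equation that simulates it, and a circuit for its reward (Proposition \ref{prop:toll}).
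\State Choose a small $\rho>0$, and turn the circuit into a list of faces and a target $N$ (Proposition \ref{prop:coding}).
\State Assign probabilities to the faces (Proposition \ref{prop:die}).
\end{algorithmic}
\caption{From a word to a die.}\label{algo}
\end{algorithm}

\subsection{A solitaire played by rows}

The next lemma is the exponential time form of a result of \cite{gkr}. We include the argument, which is theirs in a simpler setting, because we need this precise model.

\begin{lemma}\label{lemma:verifier}
There is a Turing machine, the \emph{verifier}, that works in polynomial space and exponential time and has the following properties. In each step it computes, tosses a fair coin, or reads one bit from a \emph{prover} who has seen all previous tosses. If $\word\in\mathcal L$, some prover makes it accept with probability one. Otherwise it accepts with probability at most $1/3$, for every prover.
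\end{lemma}

\begin{proof}
View a one-tape machine for $\mathcal L$ as a cellular automaton on $\mathbb Z/2^r\mathbb Z$, with $r$ polynomial:
$$
C_{t+1}(i)=\psi\bigl(C_t(i-1),C_t(i),C_t(i+1)\bigr).
$$
We arrange that $\word\in\mathcal L$ if and only if $C_{2^r}(0)$ is a specified symbol. Embed the alphabet in a field $\mathbb F$ of characteristic two, and extend $\psi$ to a polynomial of bounded degree. Identify the cells with $\{0,1\}^r$, and extend each $C_t$ to a multilinear polynomial on $\mathbb F^r$. Let $A$ be the multilinear extension of the indicator of $(i_1,i_2,i_3)=(i-1,i,i+1)$. Both $A$ and $C_0$ can be evaluated in polynomial space by direct summation. For all $i\in\mathbb F^r$,
$$
C_{t+1}(i)=\sum_{i_1,i_2,i_3\in\{0,1\}^r}A(i,i_1,i_2,i_3)\,\psi\bigl(C_t(i_1),C_t(i_2),C_t(i_3)\bigr),
$$
because both sides are multilinear in $i$ and agree on $\{0,1\}^r$.

The verifier turns a claimed value of $C_{t+1}$ at one point into a claimed value of $C_t$ at one point, as follows. For each of the $3r$ summation variables in turn, the prover sends a polynomial of bounded degree. It is supposed to be the sum over the later variables, as a function of the present one. The verifier checks that its values at $0$ and $1$ add up to the current claim. It then fixes the variable at a random element of $\mathbb F$, and takes the value of the polynomial there as the new claim.

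This ends with a claim about the summand at three points of $\mathbb F^r$. The prover now sends a polynomial of degree at most $2r$, supposed to be the restriction of $C_t$ to the curve of degree at most two that passes through these points at three fixed parameters. The verifier uses it to check the claim, and evaluates it at a random parameter to obtain the next claim.

The verifier starts from the claim that $C_{2^r}(0)$ is the accepting symbol, and checks the final claim on $C_0$ directly. It rejects if any check fails. It needs to store only $t$ and the data of the current stage. If $\word\in\mathcal L$, a truthful prover passes all checks. When the current claim is false, the check can be passed only with a wrong polynomial. The next claim is then false, unless the random element is a root of the difference between this polynomial and the correct one. The total probability of such an event is $O(r2^r)/|\mathbb F|$, which is at most $1/3$ for a suitable $|\mathbb F|=2^{O(r)}$.
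\end{proof}

We now define a solitaire on pairs $(t,z)\in\mathbb N\times\mathbb Z$, where $t$ is called the \emph{row}. For an integer $M\geq4$ let
$$
\delta_1=0,\qquad\delta_2=1,\qquad\delta_3=2,\qquad\delta_4=M+2.
$$
Each move goes from $(t,z)$ to some $(t+1,z+\delta_i)$, according to the type $\theta_t$ of the row:
\begin{itemize}
\item in a \emph{coin} row ($\theta_t=-1$), a fair coin selects $i\in\{1,2\}$;
\item in a \emph{short} row ($\theta_t=1$), the player selects $i\in\{2,3\}$;
\item in a \emph{long} row ($\theta_t=2$), the player selects $i\in\{3,4\}$;
\item in a \emph{check} row ($\theta_t=3$), $i=4$ and the player pays $\chi(t,z)\in\{0,1\}$.
\end{itemize}
We put $\chi=0$ outside the check rows. From some row $T$ on, all rows are check rows with $\chi=0$. Let $-\sigma(t,z)$ be the least expected total payment from $(t,z)$, and let $\Theta_t=\sum_{j<t}\theta_j$.

\begin{proposition}\label{prop:rows}
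There is such a solitaire, with $2^\ell\leq M\leq T$, in which $M$, $T$, $\theta_t$, $\Theta_t$ and $\chi(t,z)$ are computable in polynomial time from $\word$ and the binary arguments. Its row $0$ is short, and
$$
\sigma(1,2)=-\tfrac12,\qquad
\sigma(1,1)=0\ \text{ if }\word\in\mathcal L,\qquad
\sigma(1,1)\leq-\tfrac23\ \text{ if }\word\notin\mathcal L.
$$
\end{proposition}

\begin{proof}
Code the configurations of the verifier by \emph{labels} in $\{0,\dots,K-1\}$, keeping aside the label $0$ and one more label $c_*$. We take $K\geq2^\ell$ exponential and larger than the running time plus two. We may assume that there is a single accepting configuration $c_{\rm acc}$. Call a triple $(c,\beta,c')$, with $\beta\in\{0,1\}$, \emph{legal} if the configuration $c'$ can follow $c$ when the coin, if one is tossed, shows $\beta$. With $c_{\rm init}$ the initial configuration, we also declare legal
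$$
(c_{\rm acc},\beta,c_{\rm acc}),\qquad(0,0,c_{\rm init}),\qquad(0,1,c_*),\qquad(c_*,0,c_{\rm acc}).
$$
No other triple is legal.

Put $M=4K$. We describe the moves by their effect on a \emph{pointer} $z-o_t$. Here $o_0=0$, and $o_{t+1}-o_t$ is the constant that gives the increments stated below; check rows leave the pointer unchanged. There are $K$ rounds, each formed by the following $6K+4$ rows, so that $T=K(6K+4)$.
\begin{enumerate}
\item One coin row, adding $0$ or $1$. In the first round this is a short row instead.
\item $K$ long rows, each adding $0$ or $M$.
\item A check that the pointer equals $2c+\beta+Mc'$ for a legal triple $(c,\beta,c')$.
\item $2K$ short rows adding $0$ or $1$, and $2K$ short rows adding $-1$ or $0$.
\item A check that the pointer equals $(M+2)c''$ for a label $c''$.
\item $K$ long rows, each adding $-M$ or $0$.
\item A check that the pointer lies in $[0,2K)$.
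\end{enumerate}
A failed check costs one unit. The pattern is periodic for $1\leq t<T$, which gives the assertions on computability.

Suppose that a round starts with pointer $2c$, and that step 1 adds $\beta$. The player passes step 3 exactly when he has added $Mc'$ with $(c,\beta,c')$ legal. Step 4 adds any integer in $[-2K,2K]$. Now
$$
(M+2)c''-(2c+\beta+Mc')=M(c''-c')+(2c''-2c-\beta),
$$
and the last bracket has absolute value less than $2K$. So step 5 can be passed with $c''=c'$, and with no other label. Step 7 can then be passed with pointer $2c'$, and with no other pointer.

Hence the player can follow any sequence of labels, choosing each one after seeing $\beta$, and pay only for the illegal triples. Conversely, a play without payments follows legal triples only.

The positions $(1,1)$ and $(1,2)$ correspond to $c=0$ with $\beta=0$ and $\beta=1$. From $(1,1)$, plays without payments correspond to accepting runs of the verifier, with the player as prover, so Lemma \ref{lemma:verifier} applies. From $(1,2)$, a payment occurs with probability at least $1/2$. Going to $c_*$ and then to $c_{\rm acc}$ has expected cost exactly $1/2$.
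\end{proof}

\subsection{From the solitaire to the toll equation}

The \emph{nodes} of a circuit are its inputs and its gates, which are NAND gates with two arguments. Each output bit is the value of a node. Suppose that a circuit with $k$ nodes and $n_1$ inputs computes a function $\xi\colon\{0,\dots,2^{n_1}-1\}\to\mathbb N$. Given the steps $d_i$ and the rates $\pi_i$, define
\begin{equation}\label{eq:f}
F(x)=\#\{j\colon\xi(j)\leq x\},\qquad f(x)=\E F(x+Z).
\end{equation}
Here $Z$ is the sum of all the steps offered during an independent time $\Gamma$, which is the sum of $k$ independent copies of $\zeta$. These are the rewards that a die will be able to produce.

\begin{proposition}\label{prop:toll}
From $\word$ one can compute in polynomial time positive integers $\kappa$, $d_i$, $\pi_i$ $(0\leq i\leq4)$, a circuit with $k\geq2$ nodes, and rationals $c$ and $\Delta>0$, with the following property. For large $\ell$, the bounded solution of \eqref{eq:toll} with the reward \eqref{eq:f} satisfies
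$$
\epsilon\,\bigl(u(0)-c\bigr)\geq\Delta,\qquad
\epsilon\,\bigl(u(d_2)-u(0)-\kappa\bigr)\geq\Delta.
$$
\end{proposition}

\begin{proof}
\emph{Step 1: rates.} Let $B$ be the least power of two with $B\geq300T^2$, and put
$$
\pi_1=\pi_2=B^3,\qquad\pi_3=B^2,\qquad\pi_4=B.
$$
For a function $s$ of $(t,z)$ we abbreviate $s=s(t,z)$ and $s_i=s(t+1,z+\delta_i)$, for $1\leq i\leq4$. Define $s=0$ for $t\geq T$, and define $s$ in the earlier rows, backwards, by
\begin{equation}\label{eq:s}
s=-B\chi+\sum_{i\colon\delta_i>\theta_t}\pi_i(s_i-s)+\sum_{i\colon\delta_i=\theta_t}\pi_i(s_i-s)^+.
\end{equation}
This equation also holds for $t\geq T$. Its unique solution is
\begin{equation}\label{eq:quotient}
s=\max_I\frac{\sum_{i\in I}\pi_is_i-B\chi}{1+\sum_{i\in I}\pi_i},
\end{equation}
where $I$ is $\{i\colon\delta_i>\theta_t\}$ or $\{i\colon\delta_i\geq\theta_t\}$. In a check row this reads $s=(s_4-\chi)B/(B+1)$. By induction, $-(T-t)\leq s\leq0$ for $t\leq T$.

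Each quotient in \eqref{eq:quotient} is a weighted mean of numbers in $[-T,0]$, in which the terms of largest rate have total weight at least $1-2/B$. Therefore, up to an error of $2T/B$, the value $s$ equals
$$
\tfrac12(s_1+s_2),\qquad\max\{s_2,s_3\},\qquad\max\{s_3,s_4\},\qquad s_4-\chi
$$
in coin, short, long and check rows respectively. These are the recursions for $\sigma$, so $|s-\sigma|\leq2T^2/B<1/100$.

At $(t,z)=(0,0)$ we claim that
\begin{equation}\label{eq:gap}
\epsilon\,\bigl(s+\tfrac14\bigr)\geq0.24,\qquad\epsilon\,(s_2-s)\geq\frac1{3B}.
\end{equation}
Indeed, $\sigma(0,0)$ is $0$ if $\epsilon=1$ and $-1/2$ if $\epsilon=-1$, which gives the first inequality. If $\epsilon=-1$, then $s_2-s\leq-\frac23+\frac12+0.02<-0.1$. If $\epsilon=1$, then \eqref{eq:s} gives
$$
B^3(s_2-s)^+=s+B^2(s-s_3)+B(s-s_4)\geq0.48B^2-2BT\geq B^2/3.
$$

\emph{Step 2: a monotone reward.} Put
\begin{align*}
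u^*(t,z)&=B\,(B^5+z-\Theta_t)+s(t,z),\\
h(t,z)&=B\Bigl(B^5+z-\Theta_t-\chi(t,z)-\sum_{i=1}^4\pi_i(\delta_i-\theta_t)^+\Bigr).
\end{align*}
Then $u^*_i-u^*=B(\delta_i-\theta_t)+s_i-s$, and $|s_i-s|\leq T<B$. So \eqref{eq:s} becomes
\begin{equation}\label{eq:ustar}
u^*=h+\sum_{i=1}^4\pi_i(u_i^*-u^*)^+.
\end{equation}
The row types now enter the equation only through $h$. This function takes integer values, and it is non-decreasing in $z$ because $\chi\in\{0,1\}$. We have $\delta_4\leq B$, $|\Theta_t|\leq3t$ and $\sum_{i=1}^4\pi_i(\delta_i-\theta_t)^+\leq4B^3$. Consequently, for $t\leq3B^4$,
\begin{equation}\label{eq:bounds}
h\geq0\ \text{ and }\ u^*\geq0\quad\text{if }z\geq0,\qquad h\leq B^7\quad\text{if }z\leq3B^5.
\end{equation}

\emph{Step 3: one dimension.} Put
$$
\kappa=B^7,\qquad\delta_0=-B^6,\qquad\pi_0=B^{12},\qquad R=B^{20},\qquad d_i=R+\delta_i.
$$
We call $d_0$ the \emph{fast} step, and the other four \emph{slow}. The purpose of the fast step is to prevent the average in \eqref{eq:f} from blurring $h$.

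Write each $x\in\mathbb N$ as $x=tR+z$ with $-R/2\leq z<R/2$. Let $\mathcal A$ be the set of those $x$ with $t\leq3B^4$ and $z\geq0$. Define
$$
F(x)=\kappa\min\{t,B^{14}\}+\mathbf 1_{\mathcal A}(x)\min\{h(t,z),\kappa\}.
$$
The second term lies in $[0,\kappa]$, is non-decreasing within each row, and vanishes for $t>3B^4$. Hence $F\colon\mathbb N\to\mathbb N$ is non-decreasing. For $x\geq B^{34}$ it equals $B^{21}$, which we write as $2^{n_1}$.

The function $\xi(j)=\min\{x\colon F(x)>j\}$, for $0\leq j<2^{n_1}$, is computable in polynomial time by binary search. So a circuit for $\xi$ can be built in polynomial time. Let $k$ be its number of nodes. Our $F$ is then the function associated with this circuit in \eqref{eq:f}. Note that $F$ was defined without reference to $k$. Put
$$
\Pi=\pi_0+\dots+\pi_4,\qquad\mu=\Prob(Z=0)=(1+\Pi)^{-k}.
$$

\emph{Step 4: the reward $f$.} Call a quantity \emph{negligible} if it is $o(2^{-P(\ell)})$ for every polynomial $P$. A clock of rate $\pi$ gives at least $j$ signals before $\zeta$ with probability $(\pi/(1+\pi))^j\leq e^{-j/(1+\pi)}$. Therefore $Z$ contains at most $B^4$ slow steps and at most $B^{13}$ fast steps, except with probability at most $2ke^{-B/(3k)}$. This is negligible, since $B\geq2^\ell$ and $k$ is polynomial. The same holds for the steps offered before $\zeta$.

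Consider a sum of at most $3B^4$ slow steps and at most $2B^{13}$ fast steps. The corresponding $\delta_i$ add up to a number in $[-2B^{19},3B^5]$, which is thus the coordinate $z$ of the sum. Its row $t<B^{14}$ is the number of terms. Since $3B^5<B^6$, the sum belongs to $\mathcal A$ if and only if it contains no fast step.

Call $x$ \emph{good} if it is a sum of at most $2B^4$ slow steps and at most $B^{13}$ fast steps. For good $x$, the previous paragraph applies to $x$, to $x+d_i$ and, outside an event of negligible probability, to $x+Z$. The number of steps in $Z$ has mean $k\Pi$, and its second moment is exponential in $\ell$. By the Cauchy--Schwarz inequality, the exceptional event contributes a negligible amount to this mean. The probability that $Z$ is non-zero and has no fast step is
$$
(1+\pi_0)^{-k}-\mu\leq\mu\bigl((1+3B^{-9})^k-1\bigr)=O(k\mu B^{-9}).
$$
Multiplied by $\kappa$, this is $o(\mu/B)$. Negligible terms are also $o(\mu/B)$. Using \eqref{eq:bounds}, we obtain, uniformly for good $x$,
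\begin{equation}\label{eq:fgood}
f(x)=\kappa(t+k\Pi)+\mu\,\mathbf 1_{\mathcal A}(x)\,h(t,z)+o(\mu/B).
\end{equation}

\emph{Step 5: the solution $u$.} Let
$$
\tilde u(x)=\kappa\bigl(\min\{t,B^{14}\}+k\Pi\bigr)+\mu\,\mathbf 1_{\mathcal A}(x)\,u^*(t,z),
$$
and let $x$ be good. If $x\notin\mathcal A$, then $\tilde u(x+d_i)-\tilde u(x)-\kappa=0$ for all $i$. If $x\in\mathcal A$, this difference is $-\mu u^*\leq0$ for $i=0$, and $\mu(u_i^*-u^*)$ for $i\geq1$. By \eqref{eq:ustar} and \eqref{eq:fgood}, $\tilde u$ satisfies \eqref{eq:toll} at good points with an error $o(\mu/B)$. At the other points the error is uniformly bounded by an exponential in $\ell$.

Apply Lemma \ref{lemma:comparison}(b) at $x=0$ and at $x=d_2$. The point $X$ is good except with negligible probability, so $u(x)=\tilde u(x)+o(\mu/B)$ at both points. Since $\Theta_1=\delta_2=1$, this gives
\begin{align*}
u(0)&=\kappa k\Pi+\mu\bigl(B^6+s(0,0)\bigr)+o(\mu/B),\\
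u(d_2)-u(0)-\kappa&=\mu\bigl(s(1,1)-s(0,0)\bigr)+o(\mu/B).
\end{align*}
By \eqref{eq:gap}, the proposition holds with $c=\kappa k\Pi+\mu(B^6-\frac14)$ and $\Delta=\mu/(4B)$.
\end{proof}

\subsection{Coding the circuit by faces}

\begin{proposition}\label{prop:coding}
Consider a circuit with $k\geq2$ nodes, $n_1$ inputs and $n_2$ output bits, and let $F$ be as in \eqref{eq:f}. Given an integer $Q\geq k2^{n_2}$, one can compute in polynomial time an integer $N$, integers $e_1,\dots,e_\nu\in(Q,N)$ with $\nu\leq8k$, and integers $c_0\geq0$, $c_1\geq1$, such that for $0\leq x\leq Q$:
\begin{enumerate}
\item[\rm(a)] every sum of fewer than $k$ of the $e_j$, with repetitions allowed, is less than $N-x$;
\item[\rm(b)] the number of $(j_1,\dots,j_k)$ with $e_{j_1}+\dots+e_{j_k}\geq N-x$ is $c_0+c_1F(x)$.
\end{enumerate}
The numbers $\nu$, $c_0$ and $c_1$ do not depend on $Q$.
\end{proposition}

\begin{proof}
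An \emph{item} of a node consists of a sign $\eta=\pm1$ and a local assignment. For an input, the assignment is its value. For a gate, it is a pair of values for its arguments, and it determines the value of the gate. Node $j$ thus has $\nu_j\in\{4,8\}$ items, and we put $\nu=\sum_j\nu_j$. To an item of node $j$ we attach a vector with the following coordinates, in this order:
\begin{itemize}
\item a first coordinate, equal to $1$;
\item one coordinate for each node, equal to $1$ for node $j$ and to $0$ for the others;
\item one coordinate for each wire. It is $\eta(1+\beta)$ if the wire leaves $j$, and $-\eta(1+\beta)$ if it enters $j$, where $\beta$ is the value that the item gives to the wire. It is $0$ for the other wires.
\end{itemize}
Read this vector as an integer $V$ in base $2k+1$, with the most significant digit first. Let $V_*$ correspond in the same way to $(k;1,\dots,1;0,\dots,0)$. Let $\lambda\in[0,2^{n_2})$ be the contribution to the output of the value that the item gives to its node. We put $e=2QV-\lambda$ for each item, and $N=2QV_*$. As $V\geq1$, we have $e>Q$.

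For a sum of at most $k$ items, each coordinate differs from that of the target vector by at most $2k$. So $\sum V$ and $V_*$ compare as their vectors do in the lexicographic order. Also $|x-\sum\lambda|\leq Q$. Hence $\sum e\geq N-x$ if and only if
$$
\textstyle\sum V>V_*,\qquad\text{or}\qquad\sum V=V_*\ \text{ and }\ \sum\lambda\leq x.
$$
The first coordinate gives (a), and in particular $e<N$.

The equality $\sum V=V_*$ holds exactly when there is one item for each node, and the two ends of each wire agree in sign and in value. The items then describe the computation of the circuit on some input, and $\sum\lambda$ is its output. Each input arises from $c_1=k!\,2^{n_3}$ ordered tuples, where $n_3$ is the number of connected components of the circuit. This proves (b), with $c_0$ the number of tuples for which $\sum V>V_*$.

It remains to compute $c_0$, and this is the purpose of the signs. Among the tuples with one item for each node, reversing all signs exchanges $\sum V>V_*$ and $\sum V<V_*$. We classify the other tuples by the first node $j$ that is not used exactly once, and by the number $i$ of its uses. This gives
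$$
c_0=\frac{k!\,\nu_1\cdots\nu_k-c_12^{n_1}}2
+\sum_{j=1}^{k-1}\sum_{i=2}^{k-j+1}
\frac{k!\;\nu_1\cdots\nu_{j-1}\,\nu_j^{\,i}\,(\nu_{j+1}+\dots+\nu_k)^{k-j+1-i}}{i!\,(k-j+1-i)!},
$$
which is computable in polynomial time.
\end{proof}

\subsection{The die}

Take the data of Proposition \ref{prop:toll}, and let $\rho$ be a small negative power of two. Apply Proposition \ref{prop:coding} with $Q=\rho^{-k-1}$, and put
$$
\omega=c_1\rho^k,\qquad q=2\kappa\omega.
$$
The game has target $N$. Its die has $p_d=qw_d$ for $d\geq1$, with the weights $w_d$ of Table \ref{table:die}. If several $e_j$ coincide, their weights are added.

\begin{table}[h]
\centering
\caption{The non-zero faces of the die.}\label{table:die}
\begin{tabular}{lll}
\hline
Face&Weight&Role\\
\hline
$d_i\ (0\leq i\leq4)$&$\pi_i$&steps of the walker\\
$e_j\ (1\leq j\leq\nu)$&$\rho$&reward $f$\\
$N$&$1/2$&toll $\kappa$ and time $\zeta$\\
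\hline
\end{tabular}
\end{table}

In this subsection, the constants implicit in $O(\cdot)$ are exponential in $\ell$ and do not depend on $\rho$, $Q$ or $N$. They may involve $\kappa$, $\Pi$, $d_i$, $\nu^k$, $c_0$ and $c_1$. We take $\rho$ small enough that
$$
Q\geq k2^{n_2},\qquad Q\geq8\max_id_i,\qquad q\sum_dw_d<1.
$$
These conditions hold as soon as $1/\rho$ exceeds a suitable exponential in $\ell$.

\begin{proposition}\label{prop:die}
Let $u$ be the bounded solution of \eqref{eq:toll} with the reward \eqref{eq:f}. In the game just defined,
\begin{equation}\label{eq:value}
v(N,N)=\frac12+\frac q8+\frac{q^2}{32}+\frac{q\omega}4\Bigl(\frac{c_0}{c_1}+\kappa\Pi+u(0)+O(\rho)\Bigr),
\end{equation}
and, for $0\leq i\leq4$,
\begin{equation}\label{eq:decision}
1-v(N,N-d_i)-v_{roll}(N,N,d_i)=\frac\omega2\bigl(u(d_i)-u(0)-\kappa+O(\rho)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the Bellman equations in terms of gains.} For $1\leq a,b\leq N$ define
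$$
D(a,b)=v(a,b)-v(b,a),\qquad m(a,b)=v(a,b)+v(b,a)-1.
$$
For $a\leq0<b$ put $D(a,b)=1$, $D(b,a)=-1$ and $m(a,b)=0$. We omit the arguments when they are $(a,b)$. Let
$$
G_\tau(a,b)=2\bigl[v(a,b,\tau)-(1-v(b,a))\bigr],
$$
which is twice the advantage over having just lost the turn. Since $2(1-v(b,a))=1+D-m$, the equations \eqref{eq:bellman} become
\begin{align}
2m=G_0&=q\sum_dw_dG_d,\label{eq:G0}\\
G_\tau&=\max\Bigl\{(D-m)(a-\tau,b)-(D-m)(a,b),\ q\sum_dw_dG_{\tau+d}\Bigr\}\label{eq:G}
\end{align}
for $\tau\geq1$. The first entry of the maximum corresponds to holding, and the second to rolling. For $\tau\geq a$ we have $G_\tau=1-D+m\geq0$, so \eqref{eq:G} is valid in that range too.

As $|G_\tau|\leq2$, we get $m=O(q)$ and
\begin{equation}\label{eq:Gcrude}
G_\tau=\bigl(D(a-\tau,b)-D\bigr)^++O(q),\qquad\tau\geq1.
\end{equation}
As $m$ is symmetric, \eqref{eq:G0} gives the exact identity
\begin{equation}\label{eq:symmetry}
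\sum_dw_dG_d(a,b)=\sum_dw_dG_d(b,a).
\end{equation}
The face $N$ contributes $(1-D+m)/2$ to the left side and $(1+D+m)/2$ to the right side. Therefore
\begin{equation}\label{eq:D}
D=\sum_{d\neq N}w_d\Bigl[\bigl(D(a-d,b)-D\bigr)^+-\bigl(D-D(a,b-d)\bigr)^+\Bigr]+O(q).
\end{equation}

\emph{Step 2: a first approximation.} Let $Y$ and $Y'$ be independent compound Poisson processes that start at $0$ and jump by $d\neq N$ at rate $w_d$. They race to the levels $a$ and $b$ respectively. Let $D_0(a,b)$ be the probability that $Y$ wins the race before time $\zeta$, minus the probability that $Y'$ does. Then $D_0$ has the same boundary values as $D$, is non-increasing in $a$, and is non-decreasing in $b$. By conditioning on the first event, it satisfies \eqref{eq:D} with no error term.

Apply Lemma \ref{lemma:comparison}(b), with $g(y)=y^+$ for the jumps of $a$, with $g(y)=\min\{y,0\}$ for the jumps of $b$, and with the boundary points fixed by all jumps. We obtain $D=D_0+O(q)$ everywhere.

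Let $L(a)=\Prob(Y_\zeta\geq a)$. From the definition, $|D_0(a,b)-L(a)|\leq2L(b)$. With \eqref{eq:Gcrude}, this gives, for $\tau\geq1$,
\begin{equation}\label{eq:GL}
D=O\bigl(L(a)+L(b)+q\bigr),\qquad G_\tau=L(a-\tau)+O\bigl(L(a)+L(b)+q\bigr).
\end{equation}

\emph{Step 3: the reward.} We claim that, for $0\leq x\leq Q/2$,
\begin{equation}\label{eq:L}
L(N-x)=O(\rho^k),\qquad
\rho\sum_{j=1}^\nu L(N-x-e_j)=\omega\Bigl(\frac{c_0}{c_1}+f(x)+O(\rho)\Bigr).
\end{equation}
By Markov's inequality, the faces $d_i$ contribute more than $Q/2$ to $Y_\zeta$ with probability $O(1/Q)=O(\rho^{k+1})$. The probability that at least $k$ faces $e_j$ appear before $\zeta$ is at most $(\nu\rho)^k$. The first estimate now follows from Proposition \ref{prop:coding}(a).

In the second estimate, these two events contribute $O(\rho^{k+1})$. Outside them, by Proposition \ref{prop:coding}(a), only the case of exactly $k-1$ faces $e_j$ before $\zeta$ contributes. Given $\zeta=r$, each ordered list of $k-1$ indices occurs with probability $e^{-\nu\rho r}(\rho r)^{k-1}/(k-1)!$. The density of $\Gamma$ is $e^{-r}r^{k-1}/(k-1)!$. So, by Proposition \ref{prop:coding}(b), the contribution of this case is
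$$
\rho^k\,\E\Bigl[e^{-\nu\rho\Gamma}\bigl(c_0+c_1F(x+Z)\bigr)\mathbf 1_{\{Z\leq Q/2\}}\Bigr].
$$
The factor $c_0+c_1F$ is $O(1)$. Removing the exponential and the indicator changes the expectation by $O(\rho)$, which proves \eqref{eq:L}.

\emph{Step 4: the toll.} Write $a=N-x$ and $b=N-y$. Suppose that $x,y,\tau\geq0$, that $x+\tau+\max_id_i\leq Q/2$, and that $y\leq Q/2$. Consider the sum $\sum_dw_dG_{\tau+d}$. By \eqref{eq:GL} and \eqref{eq:L}, the face $N$ contributes $1/2+O(\rho^k)$, and the faces $d_i$ contribute $O(\rho^k)$. The faces $e_j$ contribute $O(\rho)$. Since $q/2=\kappa\omega$, we conclude that
\begin{equation}\label{eq:fee}
q\sum_dw_dG_{\tau+d}=\omega\bigl(\kappa+O(\rho)\bigr),\qquad m=\frac q4+O(\rho\omega),
\end{equation}
where the second relation is the case $\tau=0$ of the first.

Put $U(x,y)=D(N-x,N-y)/\omega$ for $0\leq x,y<N$, and $U=0$ on the rest of $\mathbb N^2$. Now let $x,y\leq Q/4$. Then \eqref{eq:fee} applies at $(x,y)$ with $\tau\in\{0,d_i\}$, and at $(x+d_i,y)$ with $\tau=0$. So, for $\tau=d_i$, the two entries of the maximum in \eqref{eq:G} are
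\begin{equation}\label{eq:entries}
\omega\bigl(U(x+d_i,y)-U(x,y)+O(\rho)\bigr)\qquad\text{and}\qquad\omega\bigl(\kappa+O(\rho)\bigr).
\end{equation}
For the faces $e_j$ we use \eqref{eq:GL} and \eqref{eq:L}. The error $O(\rho^k)$ in \eqref{eq:GL} is multiplied by their weight $\rho$. Adding the contributions of all the faces, we find
\begin{multline}\label{eq:sum}
\sum_dw_dG_d=\frac12+\frac q8+\omega\Bigl[\frac{c_0}{c_1}+\kappa\Pi-\frac{U(x,y)}2+f(x)\\
+\sum_{i=0}^4\pi_i\bigl(U(x+d_i,y)-U(x,y)-\kappa\bigr)^++O(\rho)\Bigr].
\end{multline}

\emph{Step 5: separating the players.} Insert \eqref{eq:sum} in \eqref{eq:symmetry}, and use $U(y,x)=-U(x,y)$. For $x,y\leq Q/4$ we get
\begin{align*}
U(x,y)=f(x)-f(y)&+\sum_{i=0}^4\pi_i\bigl(U(x+d_i,y)-U(x,y)-\kappa\bigr)^+\\
&-\sum_{i=0}^4\pi_i\bigl(U(x,y)-U(x,y+d_i)-\kappa\bigr)^++O(\rho).
\end{align*}
On the rest of $\mathbb N^2$ the same equation holds with an error $O(\rho^{-k})$, because $|U|\leq1/\omega$. By \eqref{eq:toll}, the function $u(x)-u(y)$ satisfies it everywhere with no error.

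Apply Lemma \ref{lemma:comparison}(b) at $(d_i,0)$. By Markov's inequality, the point $X$ lies outside $[0,Q/4]^2$ with probability $O(1/Q)=O(\rho^{k+1})$. Hence
$$
U(d_i,0)=u(d_i)-u(0)+O(\rho).
$$
Since $U(0,0)=0$, the difference of the two entries in \eqref{eq:entries} at $x=y=0$ gives \eqref{eq:decision}. At the same point, by \eqref{eq:toll}, the bracket in \eqref{eq:sum} equals $c_0/c_1+\kappa\Pi+u(0)+O(\rho)$. As $2m(N,N)=4v(N,N)-2$, equation \eqref{eq:G0} gives \eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
We first prove hardness. Both $1/\Delta$ and the constants in Proposition \ref{prop:die} are exponential in $\ell$, and they do not depend on $\rho$. Take $\rho=2^{-P(\ell)}$, with a fixed polynomial $P$ so large that the terms $O(\rho)$ in \eqref{eq:value} and \eqref{eq:decision} have absolute value at most $\Delta/2$. The target, the faces and the probabilities are then computable in polynomial time. Put
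$$
\alpha=\frac12+\frac q8+\frac{q^2}{32}+\frac{q\omega}4\Bigl(\frac{c_0}{c_1}+\kappa\Pi+c\Bigr),\qquad\gamma=\frac{q\omega\Delta}8.
$$
By Propositions \ref{prop:toll} and \ref{prop:die},
$$
\epsilon\,\bigl(v(N,N)-\alpha\bigr)\geq\gamma,\qquad
\epsilon\,\bigl(1-v(N,N-d_2)-v_{roll}(N,N,d_2)\bigr)\geq\gamma.
$$
This reduces $\mathcal L$ to both problems, with the stated promise.

For membership we use the backward scheme of \cite{cm}, with a bound on the size of the numbers. Let $H$ be a common denominator of the probabilities. There are $\mathbf s\leq2N^3$ states in which the game is not yet decided. Under optimal pure stationary strategies, their values solve a non-singular linear system. After multiplication by $H$, it has integer coefficients, and the absolute values in each row of its matrix add up to at most $2H$. By Cramer's rule, the values have a common denominator not exceeding $(2H)^{\mathbf s}$.

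Treat the pairs $(a,b)$ in increasing order of $a+b$. Given the earlier values, \eqref{eq:bellman} expresses $v(a,b)$ as $\varphi_{a,b}(v(b,a))$, where $\varphi_{a,b}$ is evaluated by recursion on $\tau$. This function is a maximum of finitely many affine functions. Each slope is minus the probability of rolling a zero under some rule for the turn, so it lies in $(-1,0]$. Thus $v(a,b)$ is the zero of the strictly increasing function $x-\varphi_{a,b}(\varphi_{b,a}(x))$ on $[0,1]$. As in \cite{acs}, we find it exactly by bisection: $O(\mathbf s\log(2H))$ halvings determine it, and a continued fraction expansion recovers it. The total time is polynomial in $N$ and in the length of the input. So both problems belong to EXPTIME.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary}]
By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^\ell)$. It reduces to either problem with inputs of length at most $\ell^j$, for a fixed $j$ and large $\ell$. This gives (a) with $c=1/j$.

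For (b), suppose that such a polynomial exists. Then $v(N,N)\geq\alpha$ if and only if some circuit of size at most $P(n)$ for the first player wins with probability at least $\alpha$ against all circuits of that size for the second player. For a given pair of circuits, this probability is a quotient of two determinants. The matrices have exponential size, and integer entries computable in polynomial time. Integer determinants can be computed in space polylogarithmic in the size of the matrix and of its entries \cite{berkowitz,bcp}. So the comparison with $\alpha$ takes polynomial space, and so does the enumeration of the circuits. Hence \textsc{Value} belongs to PSPACE, and $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\end{proof}

\begin{remark}
The deduction of (b) from hardness is of a known kind. Related conclusions for Markov decision processes appear in \cite{aakmr} and \cite{bknps}.
\end{remark}

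\begin{remark}
The interactive proof is needed because the simulation is approximate. A direct simulation of conjunctions by averages can halve the gap between true and false at each of exponentially many steps. The error $O(\rho)$ would then hide the answer. Lemma \ref{lemma:verifier} keeps the gap in the solitaire constant.
\end{remark}

\section{Examples}\label{section:examples}

\subsection{A die with three faces}

The explicit terms of \eqref{eq:value} can be seen in a simple game. Take the faces $0$, $1$ and $N$, with $p_1=q\Pi$ and $p_N=q/2$, and let $N\to\infty$. In the limit only the face $N$ can end the game, so it is optimal never to hold before it appears. A turn is then won with probability $p=(q/2)/(1-q\Pi)$, and the value is
$$
\frac1{2-p}=\frac12+\frac q8+\frac{q^2}{32}+\frac{q^2\Pi}8+O(q^3).
$$
As $\kappa\omega=q/2$, this agrees with \eqref{eq:value} for $c_0=0$ and $u=0$. The term $q^2\Pi/8$ comes from the additional rolls obtained by not holding.

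\subsection{One short row}

Table \ref{table:rows} shows which slow steps are worth their toll in \eqref{eq:ustar}, for each type of row.

\begin{table}[h]
\centering
\caption{The four types of rows.}\label{table:rows}
\begin{tabular}{lllll}
\hline
Row&Declined&Depends on $s$&Accepted&Approximate operation\\
\hline
coin&none&none&$d_1,d_2,d_3,d_4$&$(s_1+s_2)/2$\\
short&$d_1$&$d_2$&$d_3,d_4$&$\max\{s_2,s_3\}$\\
long&$d_1,d_2$&$d_3$&$d_4$&$\max\{s_3,s_4\}$\\
check&$d_1,d_2,d_3$&none&$d_4$&$s_4-\chi$\\
\hline
\end{tabular}
\end{table}

As an illustration, take a short row with $B=10$, $s_3=-1/2$ and $s_4=-1$. Formula \eqref{eq:quotient} reads
$$
s=\max\Bigl\{\frac{1000\,s_2-60}{1111},\ -\frac{60}{111}\Bigr\}.
$$
For $s_2=0$ the first entry is the larger, $s\approx-0.054$, and the step $d_2$ is accepted. For $s_2=-2/3$ the second entry is the larger, $s\approx-0.541$, and the step is declined. Even for this small $B$, the result is close to $\max\{s_2,s_3\}$. In row $0$ of the reduction, these two cases correspond to holding and to rolling again after the first roll.

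\section{Conclusions}\label{section:conclusion}

When its die and target are written in binary, the generalized Pig game is EXPTIME-complete, both for its value and for its first decision. The algorithm of Crocce and Mordecki, which is polynomial in the target, therefore cannot be replaced by one that is polynomial in the length of the rules. The hard dice have a growing number of faces and a losing probability exponentially close to one, and the gap $\gamma$ is exponentially small. We leave open the complexity for a bounded number of faces, for $p_0$ bounded away from one, and for approximating the value within a fixed error.

\end{document}
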